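\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{A Blind Peer-to-Peer Protocol with Non-persistent Peers: Stability for Three or More Pieces and Near-Optimal Delay for Large Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When peers leave a file-sharing network as soon as they finish, one piece can become so rare that the population grows without bound. The piece selection rules known to prevent this use information about the network, either global counts or a sample of several peers. We show that, in the random-contact model of Hajek and Zhu, no such information is needed if the file has $k\ge3$ pieces. We introduce the \emph{key protocol}, which is \emph{blind}: an uploader looks only at its own pieces and those of its target, and remembers nothing. Its parameters depend on $k$, on a tolerance $\epsilon$, and on the ratio of the seed's upload rate to the peers' upload rate $\mu$, but not on the arrival rate $\lambda$. We prove that the protocol is stable for every $\lambda$, that its mean sojourn time is $O(k/\mu)$ uniformly in $\lambda$, and that this time is at most $(1+\epsilon)k/\mu+O(1/\mu+1/\lambda)$. The implied constants depend only on $\epsilon$ and the rate ratio. No protocol achieves less than $k/\mu-O(1/\lambda)$, whatever information it has. For $k=2$, we prove that the mean sojourn time of every fixed blind protocol diverges as $\lambda\to\infty$.
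\end{abstract}

\begin{IEEEkeywords}
peer-to-peer, file-sharing, missing piece, stability, sojourn time, memoryless protocol, Lyapunov.
\end{IEEEkeywords}

\section{Introduction}

A peer-to-peer network distributes a file of $k$ pieces by letting its users forward pieces to one another. If every peer uploads at rate $\mu$, one hopes that a download takes about $k/\mu$ time units however popular the file is. The hope can fail when peers are \emph{non-persistent}, that is, when they leave on completing the file. Hajek and Zhu \cite{HZ} proved that, under random contacts, a network that always transfers a useful piece when it can is unstable once the arrival rate $\lambda$ exceeds the upload rate $U_s$ of the fixed seed. Almost all peers end up in a \emph{one club} that lacks a single piece. The club absorbs the newcomers, and it quickly completes, and so removes, any peer that carries the missing piece.

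The known remedies for non-persistent peers first detect the imbalance and then withhold transfers. The rule of Reittu \cite{Reittu} and the common chunk protocol of O\u{g}uz, Anantharam and Norros \cite{OAN} estimate rarity from a sample of three peers, and the latter is proved stable for all $k$ in \cite{OAN}. Bilgen and Wagner \cite{BW} argued that the uploader should be the one to withhold, since a downloader is \emph{opportunistic} and will take any useful piece. Their group suppression protocol stops the largest group of identical peers from recruiting, and directs the seed to the peers with the fewest pieces. They proved stability for $k=2$, conjectured it for all $k$, and simulated a version that uses the last three contacts. Their simulated sojourn times are only slightly above $k/\mu$.

Later work obtained sojourn time bounds that do not grow with $\lambda$. Reddyvari, Parag and Shakkottai \cite{RPS} did so for mode suppression, and Khan, Moharrami and Subramanian \cite{KMS} for a probabilistic variant combined with rarest-first selection. Both protocols use network-wide piece counts. The bound in \cite{KMS} is a polynomial of degree six in $k$, although the simulations there suggest linear growth.

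Two questions remain. How much must a peer know about the network to keep it stable? Can the ideal sojourn time $k/\mu$ be approached, provably and uniformly over large arrival rates? We show that for $k\ge3$ a peer needs to know nothing beyond the two piece profiles in the current contact, and that under this restriction the mean sojourn time can still be brought within any factor $1+\epsilon$ of $k/\mu$, once $k$ and $k\lambda/\mu$ are large enough. To our knowledge, the second conclusion is new in this stochastic model without coding even for centralized protocols.

We keep the principles of \cite{BW}: peers are non-persistent and opportunistic, and only uploaders decline transfers. The new idea is to decide in advance which group may not recruit, so that the largest group never has to be identified. One piece, the \emph{key}, is handed out only as a peer's first or last piece. Nearly all peers get it first. The others collect the rest of the file and form a \emph{reserve}, which keeps every other piece available. A peer without the key never uploads to a newcomer, so the reserve cannot recruit.

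Section \ref{sec:related} discusses other related work. Section \ref{sec:main} gives the model, the protocol, the theorems and a sketch of the main proof. Section \ref{sec:two} proves the converse for two pieces, and Section \ref{sec:conc} concludes. The Appendix contains the full proof of the Main Theorem.

\subsection{Other Related Work}\label{sec:related}

Massouli\'e and Vojnovi\'c \cite{MV} obtained asymptotically optimal sojourn times in a deterministic large-system limit in which a server gives every arrival its first piece. That server's capacity must grow with $\lambda$. Zhu and Hajek \cite{ZH} showed that the network is stable for all $\lambda$ if peers stay, after finishing, long enough to upload one piece on average. Our reserve plays the part of those peers for all pieces but the key. Coding offers another route \cite{Westphal}, which we do not use.

Several ingredients of the protocol have precedents. The common chunk protocol delays the last piece in order to keep useful peers present \cite{OAN}. Slowing the uploads of nearly complete peers is proposed in \cite{SLMT}, where the resulting throughput estimate is finite for each fixed slowdown. In the deterministic last chunk rule studied in \cite{NRE}, each peer privately chooses its last piece in advance. The two-piece large-system limit of that rule is unstable, and \cite{NRE} makes no claim for more pieces. Our logarithmic potentials are in the spirit of stochastic persistence in ecology \cite{Benaim}, and the passage from drift to exponential moments follows \cite{Hajek82}.

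\section{Problem Setup, The Key Protocol and Main Theorem}\label{sec:main}

We use the push model of \cite{HZ,BW}. Peers arrive without pieces in a Poisson process of rate $\lambda$ and leave when they hold all $k$ pieces. Let $N$ be the number of peers present, not counting the fixed seed. Each peer makes contacts in a Poisson process of rate $\mu$, and the seed does so at rate $U_s$. The target of a contact is uniform among the $N$ peers. As in the transition rates of \cite{BW}, a peer may draw itself. The uploader then sends at most one piece, instantaneously, and the target always accepts it.

A peer's \emph{profile} is its set of pieces. A protocol is \emph{blind} if the probability of sending each piece is a fixed function of the profiles of the uploader and the target. This applies to the seed as well. A blind protocol thus uses no identities, timers, past contacts or additional samples. The vector $\boldsymbol s$ that counts the peers of each profile is a Markov chain. It is non-explosive because each peer downloads at most $k$ times.

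We call the network \emph{stable} if the empty state is positive recurrent, and write $\E$ for the corresponding stationary expectation. By Little's law the mean sojourn time is $T=\E[N]/\lambda$. We put $T=\infty$ for an unstable network. In steady state pieces are uploaded at mean rate $k\lambda$, while contacts occur at mean rate at most $\mu\E[N]+U_s$. Hence every protocol, blind or not, satisfies
\begin{equation}\label{lower}
T\ \ge\ \frac{k}{\mu}-\frac{U_s}{\mu\lambda}.
\end{equation}

Designate one piece as the key and call the other $k-1$ pieces \emph{ordinary}. The \emph{key protocol} with parameters $\gamma,p\in(0,1)$ is the blind protocol given by three rules.
\begin{enumerate}
\item \emph{The target is empty.} An uploader without the key sends nothing. An uploader with the key, including the seed, sends the key with probability $1-\gamma^2$. With probability $\gamma^2$ it instead sends a uniformly chosen ordinary piece of its own, if it has one. In that event we say that the target is \emph{drafted}.
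\item \emph{The target is not empty and lacks an ordinary piece.} The uploader chooses uniformly among its ordinary pieces that the target lacks, if there are any, and sends that piece. If the piece would complete the target's file, it is sent only with probability $p$.
\item \emph{The target lacks only the key.} An uploader whose only piece is the key sends it with probability $\gamma$. The seed sends it with probability $p^2$. All other uploaders decline.
\end{enumerate}

\head{Main Theorem:} Fix $\mu,U_s>0$ and $0<\gamma\le1/50$. There are constants $p_0\in(0,1)$ and $C<\infty$, depending only on $\gamma$ and $U_s/\mu$, such that the following holds for every $k\ge3$ and every $\lambda>0$. Under the key protocol with parameters $\gamma$ and $p=p_0/\sqrt k$, the Markov chain is irreducible and positive recurrent, and
\begin{align}
T&\le \frac{Ck}{\mu},\label{mainA}\\
T&\le (1+2\sqrt\gamma)\,\frac k\mu+\frac C\mu+\frac C\lambda.\label{mainB}
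\end{align}

\head{Corollary:} Fix $\mu,U_s>0$. There is a sequence of blind protocols, one for each $k\ge3$ and none depending on $\lambda$, that are stable for all $\lambda$ and satisfy, for every $\lambda_0>0$,
\[
\lim_{k\to\infty}\ \sup_{\lambda\ge\lambda_0}\Big|\frac{\mu T}{k}-1\Big|=0 .
\]
To see this, let $\gamma=\gamma(k)$ tend to zero slowly enough that $C\le\sqrt k$ for large $k$, and combine \eqref{lower} with \eqref{mainB}. The next result shows that the restriction $k\ge3$ cannot be removed.

\head{Converse Theorem:} Let $k=2$, and fix $\mu,U_s>0$ and any blind protocol. Then $T\to\infty$ as $\lambda\to\infty$.

\head{Sketch of the proof of Main Theorem:}
For a function $F$ of the state, write $\Delta F$ for its change in a transition and define
\[
DF(\boldsymbol s)=\sum_{\boldsymbol s'\ne\boldsymbol s}q(\boldsymbol s,\boldsymbol s')\,[F(\boldsymbol s')-F(\boldsymbol s)],
\]
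where $q$ gives the transition rates. We use the following standard result.

\head{Foster-Lyapunov Proposition} \cite[Ch.~6]{HajekBook}\textbf{:} Consider an irreducible, non-explosive Markov chain on a countable state space. Let $F,g_1,g_2$ be nonnegative functions such that the sublevel sets of $F$ are finite, $DF\le-g_1+g_2$, and $g_1-g_2$ is bounded below by a positive number outside a finite set. Then the chain is positive recurrent and $\E[g_1]\le\E[g_2]$.

\medskip
We also use the balance identity $\E[DF]=0$. In our model it holds whenever $N$ and $\sum_{\boldsymbol s'}q(\boldsymbol s,\boldsymbol s')|\Delta F|$ have finite stationary means, as one sees by truncating $F$.

The peers fall into five classes, whose sizes are denoted as follows.
\begin{center}
\begin{tabular}{cl}
$w$: & empty peers,\\
$x$: & peers with the key and nothing else,\\
$y$: & peers with the key and at least one ordinary piece,\\
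$v$: & peers without the key that have some, but not all, ordinary pieces,\\
$z$: & peers that lack only the key (the reserve).
\end{tabular}
\end{center}
A fraction of about $\gamma^2$ of the arrivals is drafted. An arrival that gets the key first releases roughly $\gamma z/N$ reserve peers while it waits for its second piece. One therefore expects $z/N\approx\gamma$, so that the reserve costs little. The proof must show that the network returns to such a state from every imbalance. The potential function has the form
\begin{equation}\label{V}
V=17\eta_1W+F_1+F_2+bF_3+\kappa_1L_1+\kappa_2L_2 .
\end{equation}
Here $W$ measures the remaining work, and it falls quickly when $y$ and $z$ are both large. The term $F_1$ rewards drafting when key holders dominate, and $F_2$ rewards releases when the reserve dominates. The logarithmic terms $L_1,L_2$ reward the exponential growth of scarce types of peers, which takes place whenever $w$, $x$ or $v$ is a noticeable fraction of $N$. The term $F_3$ handles networks of moderate size.

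We show that $V/(k\lambda/\mu)$ has a uniformly bounded exponential moment, except at very light load, where a direct argument suffices. This gives \eqref{mainA} and shows that the reserve is rarely a negligible fraction of the network. The reserve sends uniformly random useful pieces. We deduce that few peers have all their ordinary pieces inside any one far-from-complete set, so that almost every contact results in an upload. This gives \eqref{mainB}.

\medskip
In all proofs we rescale time so that $\mu=1$ and write $U=U_s/\mu$. A ratio with denominator zero is read as zero. We put $h(j)=1+\frac12+\dots+\frac1j$, with $h(0)=0$.

\section{Blind Protocols with Two Pieces}\label{sec:two}

We prove the Converse Theorem. Suppose that the network is stable with $\E[N]\le C\lambda$ along a sequence $\lambda\to\infty$. Let $w$ count the empty peers and $n_i$ the peers holding only piece $i$, whom we call type $i$. Let $\alpha_i$ and $\beta_i$ be the probabilities that a type $i$ peer uploads to an empty peer and to a peer of the other type, respectively.

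Each piece is uploaded at mean rate $\lambda$, and so are first pieces and last pieces. The seed contributes at most $U$. For $\lambda>U$ it follows that $\Prob(n_i\ge1)>0$ and $\alpha_i+\beta_i>0$ for both $i$, and that $\alpha_1+\alpha_2>0$ and $\beta_1+\beta_2>0$.

\head{Case 1:} $\alpha_i\beta_i>0$ for some $i$, say $i=1$.

This is the one-club mechanism of \cite{HZ}. Put $B=2/\beta_1$ and $B'=B+1$, take $\lambda>2(B'+1)U$, and choose an integer $w_0\ge4(B'+1)\lambda/\alpha_1$. Define
\[
F=n_1-Bn_2+\min\{w/2,\ w_0/2-B'(w-w_0)\}-(B'+1)w_0 .
\]
If $F>0$, then $n_1>Bn_2+B'w$, so $n_1\ge N/2$ and $w\le n_1/B'$. In such a state, uploads of piece 1 to empty peers contribute at least $\alpha_1w/4$ to $DF$, and uploads of piece 2 to empty peers contribute at least $-n_1n_2/N-B'U$. Departures of types 1 and 2 contribute at least $-n_1n_2/N-U$ and $2n_1n_2/N$. Adding the arrivals,
\[
DF\ge\tfrac\lambda2\ind\{w<w_0\}-B'\lambda\ind\{w\ge w_0\}+\tfrac{\alpha_1w}4-(B'+1)U>0 .
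\]
Thus $D(F^+)\ge0$ everywhere, strictly so on $\{F>0\}$. That set is reachable from any state with $n_1\ge1$. This contradicts $\E[D(F^+)]=0$.

\medskip
If Case 1 fails, then after relabeling $\alpha:=\alpha_1>0$, $\beta:=\beta_2>0$ and $\alpha_2=\beta_1=0$. The four kinds of upload have rates
\[
\emptyset\to1:\ \frac{w(\alpha n_1+u_1)}N,\qquad
\emptyset\to2:\ \frac{u_2w}N,\qquad
1\to\text{out}:\ \frac{n_1(\beta n_2+u_3)}N,\qquad
2\to\text{out}:\ \frac{u_4n_2}N,
\]
where $u_1+u_2$, $u_3$ and $u_4$ are at most $U$. Since $\Prob(n_2\ge1)>0$ and the empty state is recurrent, $u_2,u_4>0$.

\head{Case 2:} Case 1 fails and $\alpha u_4\ge\beta u_2$.

Put $r=u_4/(u_4+\beta)$ and $a=\alpha-u_2(1-r)>0$. For $N\ge1$ and $\lambda\ge2(1+U)$,
\begin{align*}
N\,D(n_1r^{n_2})&=r^{n_2}(awn_1+u_1w-u_3n_1),\\
N\,D(2^{-w}r^{n_2})&\le2^{-w}r^{n_2}\big(-\lambda N/2+wn_1+Uw+n_2\big)\le r^{n_2}n_1(1-\lambda2^{-w-1}).
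\end{align*}
Hence $F=r^{n_2}(n_1-2^{-w})$ satisfies $N\,DF\ge r^{n_2}n_1(aw-U-1+\lambda2^{-w-1})$. For large $\lambda$ the last factor is positive for every $w$. Also $DF>0$ in the empty state. This contradicts $\E[DF]=0$.

\head{Case 3:} Case 1 fails and $\alpha u_4<\beta u_2$.

Let $j_0=\lceil U/\alpha\rceil$. The balance identities for $n_2$ and $h(n_1+j_0)$ give $u_2\E[w/N]=u_4\E[n_2/N]$ and $\beta\,\E\big[\frac{n_2}N\frac{n_1}{n_1+j_0}\big]\le\alpha\E[w/N]$. Therefore
\begin{equation}\label{two}
\Big(\beta-\frac{\alpha u_4}{u_2}\Big)\E\Big[\frac{n_2}N\Big]\le\beta\,\E\Big[\frac{j_0}{n_1+j_0}\Big].
\end{equation}
The departure rate is at most $n_2+U$. For $\lambda\ge1$, the balance identity for $h(N+\lceil\lambda\rceil)$ and Jensen's inequality give $\E[n_2/N]+U/\lambda\ge1/(C+3)$. So the left side of \eqref{two} stays away from zero. It remains to show that $n_1\to\infty$ in probability.

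Let $L=\lceil\sqrt\lambda\rceil$ and $\chi(j)=(1-h(j)/h(L))^+$. For fixed $A>0$ consider $F=\chi(n_1)(A-w/\lambda)^+$. An upload to an empty peer raises $F$ by at most $1/\lambda$, and only if $n_1<L$, in which case such uploads have rate at most $L+U$. Departures of type 1 have rate at most $(1+U)n_1$, and each raises $F$ by at most $A/(n_1h(L))$. Balancing these increases against the arrivals gives
\[
\E\big[\chi(n_1)\ind\{w+1\le A\lambda\}\big]\le\frac{L+U}\lambda+\frac{A(1+U)}{h(L)}\longrightarrow0 .
\]
Since $\Prob(w+1>A\lambda)\le(C+1)/A$ and $A$ is arbitrary, $\E[\chi(n_1)]\to0$. For each fixed $j$ we have $\chi(j)\to1$, so $n_1\to\infty$ in probability. This contradicts \eqref{two}. \eop

\section{Conclusion}\label{sec:conc}

In the random-contact model, a file of three or more pieces can be shared among non-persistent, opportunistic peers at every arrival rate with no estimate of which piece is rare or which group is large. For large files and arrival rates bounded away from zero, such information cannot even improve the leading term of the mean sojourn time. With two pieces, no fixed blind protocol keeps the sojourn time bounded as the arrival rate grows.

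The result concerns what is possible in principle. The proof gives a very small $p_0$ and a very large $C$, and we make no claim about performance at practical file sizes. The choice of $p_0$ depends on $U_s/\mu$. The guarantee is for the mean over all peers, and the drafted peers, a fraction of at most $\gamma^2$, may wait much longer than the rest. It would be interesting to know whether a blind protocol that treats all pieces alike can do as well, and how small the excess over $k/\mu$ can be made.

\section*{Appendix}

Put $f=\gamma^2$ and $m=k\lambda$. With $\mu=1$, the two bounds to be proved are
\[
\E[N]\le Cm\qquad\text{and}\qquad\E[N]\le(1+2\sqrt\gamma)m+C(\lambda+1).
\]
A \emph{constant} is a positive number that depends only on $\gamma$ and $U$. The constant $C$ may change from line to line. We fix the following constants, in the order shown:
\begin{gather*}
\sigma=\min\{1,U\},\qquad c_0=\frac1{2(1+U)},\qquad \eta_1=10^{-3},\qquad \delta_1=\frac{f\eta_1}8,\qquad \kappa_1=\frac1{\sigma\delta_1},\qquad C_1=\frac{90\kappa_1}\sigma,\\
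b=1+\frac{C_1}{c_0},\qquad \eta_2=\frac{\eta_1}{6b},\qquad \delta_2=\frac{\eta_2}4,\qquad \kappa_2=\frac4\sigma\Big(1+\kappa_1+\frac b{\delta_2}\Big),\qquad p_0=\frac1{20\kappa_2(1+U)}.
\end{gather*}
Note that $\delta_2\le\delta_1$ and $p_0(1+U)\le\sigma/8$. The seed alone can bring an empty peer to any profile and can complete any peer, so the chain is irreducible.

\subsection*{A. Light load}

Suppose that $\lambda\le p^2U/8$. Give a peer that lacks $j$ pieces the weight $1+p^2j\le2$, and let $S$ be the total weight. Every upload lowers $S$. By each of the three rules, a contact of the seed lowers $S$ by at least $p^2$ in expectation. A decrease of $S$ by $d$ lowers $S^2$ by at least $dS$. Hence
\[
D(S^2)\le\lambda(4S+4)-p^2US\le4\lambda-p^2US/2 .
\]
The Foster-Lyapunov Proposition gives positive recurrence and $\E[N]\le8\lambda/(p^2U)$. This quantity equals $8m/(p_0^2U)$ and is at most $1$, which proves both bounds. From now on we assume
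\begin{equation}\label{heavy}
p^2U\le8\lambda,\qquad\text{and hence}\qquad m\ge p_0^2U/8 .
\end{equation}

\subsection*{B. Transition rates and the potential function}

Let $K=x+y$ count the peers with the key, $H=y+v+z$ the peers with an ordinary piece, and $R=v+z$ the drafted peers. Because $k\ge3$, a drafted peer first enters class $v$, and a peer of class $x$ moves to class $y$. Apart from arrivals, six kinds of transition change the class sizes:
\begin{align*}
w\to x:&\quad a_1=(1-f)\frac{w(K+U)}N, & w\to v:&\quad a_2=f\,\frac{w(y+U)}N,\\
x\to y:&\quad a_3=\frac{x(H+U)}N, & y\to\text{out}:&\quad a_4\le p(1+U)y,\\
v\to z:&\quad a_5, & z\to\text{out}:&\quad a_6=\frac{z(\gamma x+p^2U)}N .
\end{align*}
No formula for the rate $a_5$ is needed. Put $\Phi=\lambda+a_1+\dots+a_6$. The formulas imply
\begin{equation}\label{draft}
a_2\le f(a_1+a_2),\qquad a_1+a_2\le\frac{a_2}f+\frac{wx}N .
\end{equation}
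Since $Dw=\lambda-a_1-a_2$ and $DR=a_2-a_6$, the first inequality gives
\begin{equation}\label{Y}
D(fw)\le f\lambda-a_2,\qquad D(R+fw)\le f\lambda-a_6 .
\end{equation}

For $i=1,2$ let $\omega_i=5/(f^2\eta_i)$, and define a smoothed positive part by
\[
\psi_i(t)=\begin{cases}0,&t\le0,\\ t^2/(2\omega_i),&0\le t\le\omega_i,\\ t-\omega_i/2,&t\ge\omega_i.\end{cases}
\]
Then $t-\omega_i\le\psi_i(t)\le t^+$. The derivative $\psi_i'$ lies in $[0,1]$, vanishes for $t\le0$, equals $1$ for $t\ge\omega_i$, and is $1/\omega_i$-Lipschitz. Consequently, if $X$ is a function of the five class sizes with $|\Delta X|\le3/f$, then
\begin{equation}\label{chain}
D\psi_i(X)\le\psi_i'(X)\,DX+\eta_i\Phi .
\end{equation}
This applies to every argument of $\psi_i$ below. With $\Lambda=6C_1m/f$, set
\begin{gather*}
J_i=\psi_i(\eta_iH-w)-R/f,\qquad I=\eta_1(z-y-v-U)-w-x,\qquad X_3=\Lambda-2\eta_2N+J_2,\\
F_1=\psi_1(J_1),\qquad F_2=\psi_1(I)+\frac2\gamma(R+fw)+fw,\qquad F_3=\psi_2(X_3).
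\end{gather*}
Let $W_0=3w+2x+2v+y+z$. Let $W_1$ be $1/k$ times the number of missing ordinary pieces, summed over all peers, and put $W=2W_0+W_1$. Then $N\le W\le7N$.

For $1\le\ell\le k-2$, let $v_\ell$ and $G_\ell$ count the drafted peers with exactly $\ell$ and with more than $\ell$ ordinary pieces. Thus $v=\sum_\ell v_\ell$ and $G_{k-2}=z$. With $M=\lceil m/p_0\rceil$, set
\begin{align*}
L_1&=\lambda\sum_{\ell=1}^{k-2}\big(h(N)-h(G_\ell)\big)+m\big(h(N)-h(z)\big)+\frac{8m}\sigma\big(h(N)-h(H)\big),\\
L_2&=\sqrt k\,\lambda\,\big(2h(N+M)-h(K)-h(H)\big).
\end{align*}
This completes the definition of $V$ in \eqref{V}. All its terms are nonnegative. Using \eqref{heavy} for the last bound, we have
\begin{equation}\label{size}
17\eta_1N+m\big(h(N)-h(z)\big)\le V\le C\big(N+m\,h(N+M)\big),\qquad|\Delta V|\le Cm .
\end{equation}

\subsection*{C. Drift of the components}

In Lemmas 1--3 we assume $N\ge1$. Let $\mathcal E$ be the set of states with $\eta_2H-w\ge\omega_2$ and $X_3\ge\omega_2$.

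\head{Lemma 1:} We have
\begin{align}
DW&\le9\lambda-\Phi-\frac{p_0yz}{kN},\label{dW}\\
DF_1&\le-\lambda\ind\{J_1\ge\omega_1\}+12\eta_1\Phi,\label{dF1}\\
DF_2&\le-\lambda\ind\{I\ge\omega_1\}+3\gamma\lambda+3\eta_1\Phi,\label{dF2}\\
DF_3&\le-\lambda\ind_{\mathcal E}+6\eta_2\Phi+\frac{a_6}f\ind\{\eta_2N<\Lambda\}.\label{dF3}
\end{align}

\noindent\emph{Proof:} Each of the six transitions lowers $W_0$ by one, so $DW_0=4\lambda-\Phi$. Let $y_1$ count the peers of class $y$ that lack one piece. Each other peer of class $y$ receives pieces from the reserve at rate $z/N$, so $DW_1\le\lambda-(y-y_1)z/(kN)$. Also $\Phi\ge a_4\ge py_1z/N\ge p_0y_1z/(kN)$. These facts give \eqref{dW}.

Next, $D(\eta_iH-w)\le-\lambda+a_1+a_2+\eta_i\Phi$. If $\psi_i'(\eta_iH-w)>0$, then $w<\eta_iH$ and so $wx/N\le\eta_ia_3$. By \eqref{draft}, \eqref{chain} and $DR=a_2-a_6$, in every state
\begin{equation}\label{dJ}
DJ_i\le-\lambda\,\psi_i'(\eta_iH-w)+\frac{a_6}f+3\eta_i\Phi .
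\end{equation}
If $J_1>0$, then $z<f\eta_1H$, and \eqref{heavy} gives $a_6/f\le\eta_1a_3+8\eta_1\lambda\le8\eta_1\Phi$. If $J_1\ge\omega_1$, then also $\eta_1H-w\ge\omega_1$. Now \eqref{dF1} follows from \eqref{chain} and \eqref{dJ}.

For \eqref{dF2}, note that $DI\le-\lambda+a_2+a_3+2\eta_1\Phi$. If $I>0$, then $H+U<2z$, and so $a_3\le2a_6/\gamma$. Therefore
\[
D\psi_1(I)\le-\lambda\ind\{I\ge\omega_1\}+a_2+2a_6/\gamma+3\eta_1\Phi .
\]
By \eqref{Y}, the other two terms of $F_2$ have total drift at most $(2\gamma+\gamma^2)\lambda-a_2-2a_6/\gamma$.

Finally, $DX_3\le DJ_2+2\eta_2\Phi$. Since $X_3\le\Lambda-\eta_2N$, the factor $\psi_2'(X_3)$ vanishes unless $\eta_2N<\Lambda$. Thus \eqref{chain} and \eqref{dJ} give \eqref{dF3}. \eop

Write $D_+F=\sum_{\boldsymbol s'}q(\boldsymbol s,\boldsymbol s')(\Delta F)^+$ for the upward part of the drift, and put
\[
\rho=\eta_1\Phi+\frac{mx}N+\sqrt k\,\lambda\,\frac{w+x}N\ \ge\ \eta_1\lambda .
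\]

\head{Lemma 2:} We have
\begin{align}
DL_1&\le-\frac{\sigma\lambda v}N-\frac{mx}N+\frac{90}\sigma\,\frac{\lambda m}N+\sqrt k\,\lambda\,\frac{w+x}N,\label{dL1}\\
DL_2&\le-\frac\sigma4\sqrt k\,\lambda\,\frac{w+x}N+5p_0(1+U)\lambda,\label{dL2}\\
D_+V&\le C\Big(\rho+\frac{\lambda m}N\Big).\label{up}
\end{align}

\noindent\emph{Proof:} For all $j\ge0$ we have $(j+U)/(j+1)\ge\sigma$. Hence
\[
Dh(K)=\frac{a_1}{K+1}-\frac{a_4}K\ge\frac{\sigma w}{2N}-p(1+U).
\]
If $H\ge1$, then $a_3/(H+1)\ge x/(2N)$ and $a_6/H\le(\gamma x+p^2U)/N$. If $H=0$, then $a_3=Ux/N$ and $a_6=0$. In both cases
\begin{equation}\label{Hgrow}
\frac{a_3}{H+1}-\frac{a_6}H\ge\frac{\sigma x}{4N}-\frac{p^2U}N .
\end{equation}
The count $H$ rises at rate $a_2+a_3$ and falls at rate $a_4+a_6$, and $a_4/H\le p(1+U)$. It follows that
\begin{equation}\label{KH}
D\big(h(K)+h(H)\big)\ge\frac{\sigma(w+x)}{4N}-3p(1+U).
\end{equation}
Together with $Dh(N+M)\le\lambda/M\le p_0/k$, this proves \eqref{dL2}.

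A drafted peer with $\ell\le k-2$ ordinary pieces gains one whenever it is contacted by the seed or by a peer counted in $G_\ell$. The count $G_\ell\ge z$ falls only when a reserve peer leaves. Using \eqref{heavy},
\begin{equation}\label{dG}
D\big(h(N)-h(G_\ell)\big)\le\frac\lambda N-\frac{v_\ell(G_\ell+U)}{N(G_\ell+1)}+\frac{a_6}{G_\ell}\le\frac{9\lambda+\gamma x-\sigma v_\ell}N .
\end{equation}
A departure raises $h(N)-h(H)$ by $1/H-1/N=(w+x)/(HN)$, which is at most $1/H$. With \eqref{Hgrow} this gives
\begin{equation}\label{dH}
D\big(h(N)-h(H)\big)\le\frac{9\lambda}N-\frac{\sigma x}{4N}+p(1+U)\frac{w+x}N .
\end{equation}
Sum \eqref{dG} and \eqref{dH} with the weights in $L_1$. Since $mp=p_0\sqrt k\lambda$, $8p_0(1+U)\le\sigma$ and $2\gamma-2\le-1$, we obtain \eqref{dL1}.

For \eqref{up}, the functions $W,F_1,F_2,F_3$ have bounded jumps and increase only at arrivals and at the six transitions. They contribute at most $C\Phi$. The logarithmic terms increase only at arrivals and departures. The same estimates as above give
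\begin{gather*}
D_+\big(h(N)-h(G_\ell)\big)\le\frac{9\lambda+\gamma x}N,\qquad
D_+\big(h(N)-h(H)\big)\le\frac{9\lambda+\gamma x+p(1+U)(w+x)}N,
\end{gather*}
and $D_+L_2\le C\lambda+mx/N$. Adding these proves \eqref{up}. \eop

\subsection*{D. Drift of $V$}

\head{Lemma 3:} There is a constant $A$ such that, with the finite set $\mathcal B=\{V\le Am\}\cup\{N<c_0m\}$,
\[
DV\le-\frac\rho2+C\Big(\lambda+\frac{\lambda m}N+a_6\Big)\ind_{\mathcal B}.
\]

\noindent\emph{Proof:} Add \eqref{dW}--\eqref{dF3}, \eqref{dL1} and \eqref{dL2} with the weights in \eqref{V}. The coefficient of $\Phi$ is $(-17+12+3+1)\eta_1=-\eta_1$. The constant multiples of $\lambda$ sum to $(153\eta_1+3\gamma+\frac14)\lambda\le\lambda/2$. Therefore
\begin{equation}\label{master}
DV\le-\rho-\Gamma+\frac\lambda2+\frac{C_1\lambda m}N+\frac bf\,a_6\ind\{\eta_2N<\Lambda\},
\end{equation}
where
\[
\Gamma=\lambda\ind\{J_1\ge\omega_1\}+\lambda\ind\{I\ge\omega_1\}+b\lambda\ind_{\mathcal E}+\frac{\lambda v}{\delta_1N}+\frac{b\lambda(w+x)}{\delta_2N}+\frac{\eta_1p_0yz}{kN}.
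\]
This proves the lemma on $\mathcal B$, whatever $A$ is.

To choose $A$, put $C_2=\max\{1/(\eta_1p_0\delta_1^2),\,6C_1/(f\eta_2)\}$. Fix a constant $\xi\le\delta_1$ with $(b/f)(C_2+8)\xi\le\eta_1/2$, and let
\[
N_0=\max\{6\omega_1/\eta_1+2U,\ 2\omega_2/\eta_2,\ UC_2/\xi\}.
\]
Call a state \emph{regular} if $c_0m\le N\le C_2m$, $z\ge\xi N$ and $K\ge\xi N/k$. Recall that $h(i)-h(j)\le\log(i/j)$ for $i\ge j\ge1$, and that $H,G_\ell\ge z$. In a regular state we thus have $L_1\le Cm$ and $L_2\le C\sqrt k\lambda\log k\le Cm$, and hence $V\le Cm$. By \eqref{heavy} and \eqref{size}, also $V\le Cm$ when $c_0m\le N<N_0$. Choose $A$ so that all these states lie in $\mathcal B$.

Now fix a state outside $\mathcal B$. It is not regular, and $N\ge\max\{N_0,c_0m\}$. We first bound the last term of \eqref{master}. If it is nonzero, then $N\le C_2m$, so either $z<\xi N$ or $K<\xi N/k$. In the first event $a_6\le\xi(x+8\lambda)\le\xi(C_2mx/N+8\lambda)$. In the second, $a_6\le x+U/k\le\xi C_2\lambda+UC_2\lambda/N\le\xi(C_2+1)\lambda$. Either way, the term is at most $\rho/2$.

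It remains to show that $\Gamma\ge\lambda/2+C_1\lambda m/N$. The right side is at most $b\lambda$, and it is at most $\lambda$ if $N\ge2C_1m$. Each case below assumes that the earlier ones fail.

\head{Case 1:} $w+x\ge\delta_2N$. Then $\Gamma\ge b\lambda$. In all later cases $H\ge3N/4$.

\head{Case 2:} $N<2C_1m$. Then $\eta_2H-w\ge\eta_2N/2\ge\omega_2$ and $X_3\ge\Lambda-2N/f\ge N\ge\omega_2$. The state lies in $\mathcal E$, so $\Gamma\ge b\lambda$. In all later cases it suffices to show $\Gamma\ge\lambda$.

\head{Case 3:} $v\ge\delta_1N$. Then $\Gamma\ge\lambda$ directly.

\head{Case 4:} $z<\delta_1N$. Then $R<2\delta_1N$, and
\[
J_1\ge\Big(\frac{3\eta_1}4-\delta_1-\frac{2\delta_1}f\Big)N-\omega_1\ge\frac{3\eta_1N}8-\omega_1\ge\omega_1 .
\]

\head{Case 5:} $y<\delta_1N$. Then $z\ge(1-3\delta_1)N$, and
\[
I\ge\eta_1\big((1-5\delta_1)N-U\big)-\delta_1N\ge\eta_1(N/2-U)\ge\omega_1 .
\]

\head{Case 6:} $y,z\ge\delta_1N$. The state is not regular, so $N>C_2m$. Hence $\Gamma\ge\eta_1p_0\delta_1^2N/k\ge\lambda$. \eop

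\subsection*{E. Stability and the bound \eqref{mainA}}

\head{Lemma 4:} The chain is positive recurrent, and $\E[e^{\theta V/m}]\le C$ for some constant $\theta>0$.

\medskip\noindent\emph{Proof:} By \eqref{size}, every jump $u=\theta\,\Delta V/m$ satisfies $|u|\le\vartheta:=C\theta$. Take $\theta$ so small that $\vartheta\le1/2$. Then $e^u-1\le u+\vartheta|u|=(1-\vartheta)u+2\vartheta u^+$, and so
\[
De^{\theta V/m}\le\frac\theta m\,e^{\theta V/m}\big((1-\vartheta)DV+2\vartheta D_+V\big).
\]
Outside $\mathcal B$ we have $\lambda m/N\le C\rho$. Write $\hat N=\max\{N,1\}$. For small enough $\theta$, Lemma 3 and \eqref{up} give
\begin{equation}\label{expdrift}
De^{\theta V/m}\le\frac\theta m\,e^{\theta V/m}\Big(-\frac{\eta_1\lambda}8+C\Big(\lambda+\frac{\lambda m}{\hat N}+a_6\Big)\ind_{\mathcal B}\Big).
\end{equation}
This also holds in the empty state, which lies in $\mathcal B$ and where only arrivals occur. The Foster-Lyapunov Proposition gives positive recurrence and
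\begin{equation}\label{mom}
\lambda\,\E[e^{\theta V/m}]\le C\,\E\Big[e^{\theta V/m}\Big(\lambda+\frac{\lambda m}{\hat N}+a_6\Big)\ind_{\mathcal B}\Big].
\end{equation}

If $N<c_0m$, then $V\le Cm(1+\log(1+m))$ by \eqref{size}. With $\theta$ small enough, we therefore have $e^{\theta V/m}\le Cg(N)$ on $\mathcal B$, where $g(j)=1+m\ind\{j<c_0m\}$. In steady state, $\E[(a_4+a_6)\ind\{N=j+1\}]=\lambda\Prob(N=j)$. Since $g$ is nonincreasing, $\E[a_6\,g(N)]\le\lambda\E[g(N)]$. Thus \eqref{mom} yields
\[
\E[e^{\theta V/m}]\le C\big(1+(1+m)^2\,\Prob(N<c_0m)\big).
\]

Each peer is contacted at rate $(N+U)/N\le1+U$. We may generate the contacts that it receives by thinning a private Poisson clock of rate $1+U$, and it cannot leave before that clock has rung $k$ times. So the network dominates an $M/G/\infty$ queue with mean service time $k/(1+U)$. In steady state $N$ therefore dominates a Poisson variable of mean $2c_0m$. The Chernoff bound gives $\Prob(N<c_0m)\le e^{-c_0m/4}$, which completes the proof. \eop

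By Lemma 4 and \eqref{size}, all moments of $N$ are finite, and
\begin{equation}\label{moments}
\E[N^2]\le Cm^2,\qquad\E\big[N\big(h(N)-h(z)\big)\big]\le Cm .
\end{equation}
In particular $\E[N]\le Cm$, which is \eqref{mainA}. The balance identity now applies to every function of polynomial growth. For $W_0$ it gives $\E[\Phi]=4\lambda$.

\subsection*{F. The bound \eqref{mainB}}

Let $0<\alpha\le1/2$ and $0<\tau<1/2$ be parameters to be chosen, and assume for now that $\alpha k\ge1$. Until they are chosen, $C$ does not depend on them.

Let $\mathcal A$ be the family of sets of ordinary pieces that omit more than $\alpha k$ ordinary pieces. It contains the empty set. For $B\in\mathcal A$, let $Z_B$ count the peers whose ordinary pieces all lie in $B$, and put $Z=\max_{B\in\mathcal A}Z_B$. Let $Q$ count the peers that lack at least one and at most $\alpha k$ ordinary pieces.

There are $N-w-z-Q$ nonempty peers whose set of ordinary pieces belongs to $\mathcal A$. Each lacks at least two ordinary pieces, so by Rule 2 it downloads at rate at least $1-Z/N$. The mean total download rate is $m$. Hence
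\begin{equation}\label{account}
\E[N]\le m+\E[w]+\E[z]+\E[Q]+\E[Z].
\end{equation}
We bound the four losses in turn.

\head{Step 1:} \emph{Newcomers.} The balance identity and \eqref{KH} give $\E[(w+x)/N]\le Ck^{-1/2}$. By the Cauchy-Schwarz inequality and \eqref{moments},
\begin{equation}\label{wx}
\E[w+x]\le Cmk^{-1/4}.
\end{equation}

\head{Step 2:} \emph{The reserve.} Let $Y=R+fw$, so that $z\le Y\le N$ and $|\Delta Y|\le1$. By \eqref{Y}, $DY\le f\lambda-a_6$ and $D(Y^2)\le2Y(f\lambda-a_6)+\Phi$. Therefore
\begin{equation}\label{release}
\E[a_6]\le f\lambda,\qquad\E[za_6]\le f\lambda\E[N]+2\lambda .
\end{equation}
Now put $t=x+(1-f)w$ and $r=z^2/N$, and consider the product $tr$. An arrival lowers $r$ by at most one, so it changes $tr$ by at least $(1-f)r-t-1$. The transitions out of class $w$ contribute $r(fa_1-(1-f)a_2)\ge0$ to the drift, by \eqref{draft}. The transition $x\to y$ contributes $-ra_3$, and $ra_3\le(z+U)a_6/\gamma$. A departure from the reserve lowers $r$ by at most $2z/N$, and so lowers $tr$ by at most $2z$. No other transition lowers $tr$. The balance identity and \eqref{release} give
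\[
(1-f)\E[r]\le1+\E[w+x]+\Big(2+\frac1\gamma\Big)\big(f\E[N]+2\big)+\gamma U .
\]
Since $f=\gamma^2$ and $\gamma\le1/50$, it follows that $\E[r]\le2\gamma\E[N]+C(1+\E[w+x])$. Finally $z\le\frac12(\sqrt\gamma N+r/\sqrt\gamma)$, so
\begin{equation}\label{z}
\E[z]\le\tfrac32\sqrt\gamma\,\E[N]+C\big(1+mk^{-1/4}\big).
\end{equation}

\head{Step 3:} \emph{Nearly complete peers.} For each $1\le j\le k-1$, peers pass from lacking $j$ ordinary pieces to lacking $j-1$ at mean rate $\lambda$. The reserve moves each nonempty such peer at rate $z/N$ if $j\ge2$, and at rate at least $pz/N$ if $j=1$. Summing over $j\le\alpha k$,
\begin{equation}\label{Q}
\E[Qz/N]\le\alpha m+\lambda/p\le\alpha m+Cmk^{-1/2}.
\end{equation}

\head{Step 4:} \emph{Useless contacts.} For $\beta>0$ consider the standard soft maximum and its weights,
\[
\Psi=\frac1\beta\log\sum_{B\in\mathcal A}e^{\beta Z_B},\qquad\pi_B=e^{\beta(Z_B-\Psi)} .
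\]
The weights sum to one and have entropy at most $\log|\mathcal A|\le k$. Since $\Psi\ge Z$, we have $\sum_B\pi_BZ_B\ge Z-k/\beta$.

An arrival raises $\Psi$ by exactly one. An upload raises no $Z_B$. If it lowers $Z_B$ for a collection of sets of total weight $\pi$, then
\[
\Delta\Psi=\frac1\beta\log\big(1-(1-e^{-\beta})\pi\big)\le-\frac{\pi}{1+\beta}.
\]
Each of the $Z_B-w$ nonempty peers counted in $Z_B$ is contacted by the reserve at rate $z/N$. It then receives a uniformly chosen missing ordinary piece, which lies outside $B$ with probability at least $\alpha$. Consequently
\[
D\Psi\le\lambda-\frac\alpha{1+\beta}\,\frac zN\Big(Z-\frac k\beta-w\Big).
\]
Take expectations and choose $\beta=\sqrt{k/\lambda}$. This gives
\begin{equation}\label{Z}
\E[Zz/N]\le\frac{\lambda+2\sqrt m}\alpha+\E[w].
\end{equation}

\head{Step 5:} \emph{Removing the factor $z/N$.} If $z<\tau N$ and $N\ge1/\tau$, then $h(N)-h(z)\ge\log\frac{N+1}{z+1}\ge\log\frac1{2\tau}$. By \eqref{moments},
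\[
\E[N\ind\{z<\tau N\}]\le\frac1\tau+\frac{Cm}{\log(1/(2\tau))}.
\]
Moreover $Q+Z\le\tau^{-1}(Q+Z)z/N+2N\ind\{z<\tau N\}$. Substituting these estimates, \eqref{wx} and \eqref{z}--\eqref{Z} into \eqref{account}, we obtain
\begin{equation}\label{final}
\Big(1-\tfrac32\sqrt\gamma\Big)\E[N]\le m+\frac{Cm}{\log(1/(2\tau))}+\frac C\tau\Big(\alpha m+\frac m{\alpha k}+\frac m{k^{1/4}}+\frac{\sqrt m}\alpha+1\Big).
\end{equation}

Let $\epsilon_0=(1+2\sqrt\gamma)(1-\frac32\sqrt\gamma)-1$, which is positive because $\sqrt\gamma<1/6$. With the constant $C$ of \eqref{final}, choose $\tau$ so that $C/\log(1/(2\tau))\le\epsilon_0/4$. Next choose $\alpha$ so that $C\alpha/\tau\le\epsilon_0/4$. Then choose $k_0\ge1/\alpha$ so that $(C/\tau)(1/(\alpha k_0)+k_0^{-1/4})\le\epsilon_0/4$. All three are constants. The term in $\sqrt m$ is at most $\epsilon_0m/4$ plus a constant. Hence $\E[N]\le(1+2\sqrt\gamma)m+C$ for $k\ge k_0$. For $k<k_0$, the bound \eqref{mainA} gives $\E[N]\le Ck_0\lambda$. This proves \eqref{mainB} and completes the proof of the Main Theorem. \eop

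\end{document}
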